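# The Optimal Constant in the Numerical Rank of Gaussian Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The numerical rank of a Gaussian kernel matrix at relative precision $\delta$ is controlled by the volume that the data occupies. We study the best proportionality constant over all datasets. In dimension one we determine it for every $\delta\in(0,1)$, in terms of a quotient of theta functions. This follows from an exact inequality on the circle: no dataset has a larger ratio $\sigma_{2m-1}/\sigma_0$ than $2m$ equidistant points. In dimension $d\ge2$ we determine the constant to second order as $\delta\to0$, and asymptotically as $\delta\to1$ and as $d\to\infty$. The results correct the bound of Bermanis, Averbuch and Coifman and replace it by sharp ones.

**Keywords:** Gaussian kernel, numerical rank, theta functions, Beurling–Selberg functions, sphere packing.

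## 1 Introduction

Kernel methods for dimensionality reduction and out-of-sample extension represent a dataset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ by the matrix

$$(G_\epsilon)_{ij}\triangleq\exp\left(-|x_i-x_j|^2/\epsilon\right).\tag{1.1}$$

Its numerical rank $R_\delta(G_\epsilon)$ counts the eigenvalues that are at least $\delta$ times the largest one. The multiscale extension scheme of Bermanis, Averbuch and Coifman [4] uses an estimate of this number to decide how many points to sample at each scale. The precision is fixed, typically $\delta=0.1$, while $\epsilon$ decreases to zero. The estimate comes from the main theorem of [4], Proposition 3.7, which asserts that for data in a box with sides $l_1,\dots,l_d$,

$$R_\delta(G_\epsilon)\le\prod_{i=1}^d\left(\frac{2l_i}{\pi}\sqrt{L/\epsilon}+1\right),\qquad L\triangleq\ln(1/\delta).\tag{1.2}$$

Thus, Eq. 1.2 allows $(2\sqrt L/\pi)^d$ eigenvalues per cube of side $\sqrt\epsilon$. We ask for the true value of this constant. The problem is nonlinear, because the threshold $\delta\|G_\epsilon\|$ moves with the data.

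To describe the answer, let

$$\Theta(h)\triangleq\frac{\sum_{j\in\mathbb Z}(-1)^je^{-j^2h^2}}{\sum_{j\in\mathbb Z}e^{-j^2h^2}},\qquad \rho(\delta)\triangleq\frac1{\Theta^{-1}(\delta)}.\tag{1.3}$$

Let $\omega_d$ be the volume of the unit ball, and let $\Delta_d$ be the optimal sphere packing density in $\mathbb R^d$. We obtain the optimal constant along all four sides of the range of $(d,\delta)$:

| Regime | Optimal constant |
|---|---|
| $d=1$, every $\delta$ | $\rho(\delta)$ |
| $d\ge2$, $\delta\to0$ | $\omega_d\pi^{-d}\,(L+o(1))^{d/2}$ |
| every $d$, $\delta\to1$ | $(1+o(1))\,2^d\Delta_d\,\omega_d^{-1}\left(\ln\frac1{1-\delta}\right)^{-d/2}$ |
| every $\delta$, $d\to\infty$ | $(\delta^{-1}-1+o(1))\,\pi^{-d/2}$ |

Dense uniform sampling gives the classical value $\omega_d\pi^{-d}L^{d/2}$. In dimension one this is never the worst case, and for small $\delta$ one has to add $\ln2$ to $L$. The second row shows that this shift disappears in all higher dimensions.

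In particular, Eq. 1.2 is not valid as stated. It fails on long intervals for every $\delta$, and in every dimension for $\delta$ near $1$. Its proof uses that $R_\delta$ cannot grow when points are deleted, but deletion also lowers the threshold. On the other hand, for $\delta=0.1$ and large $d$, its constant is too large by an exponential factor.

Section 2 reviews earlier work and the origins of our tools. Section 3 states and proves the results, first on the circle, then on the line and finally in $\mathbb R^d$. Section 4 evaluates the constants at typical precisions.

## 2 Related works

The box and cover bounds of [4] are developed further in [5] for data that lies on a manifold. Eigenvalue and rank bounds for data in balls, on manifolds and on algebraic varieties are given in [2, 3]. For a fixed length parameter, the maximal effective dimension over all datasets is determined up to constant factors in [14]. The degree needed to approximate $e^{-x}$ by polynomials on a long interval is found in [1], with the leading constant in most regimes but not at fixed precision. To our knowledge, the optimal constant for the numerical rank at a fixed precision was not known in any dimension.

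Equidistant points are known to be extremal for Gaussian energy [8], and for Gaussian polarization when their number is large [10]. These problems concern sums of kernel values rather than interior eigenvalues. Hopf's inequality [13] bounds the ratio of the two largest eigenvalues of a positive kernel. It gives the case $m=1$ of Proposition 3.6.

Our one-dimensional proof relies on the extremal band-limited majorant and minorant of the Gaussian, which were constructed by Carneiro, Littmann and Vaaler [6]. Functions of this kind are commonly used to prove that separated nodes give well-conditioned matrices, as in [16]. We use them to force small eigenvalues for arbitrary nodes. The new ingredient is Lemma 3.5.

Several other ideas are borrowed. Proposition 3.11 combines Szegő's distribution theorem [18] with a standard trace argument (compare [14, 15]), and we include it as a baseline. Lemma 3.14 uses the relation between Toeplitz determinants and prediction errors [11, 12]. The difference between $d=1$ and $d\ge2$ is analogous to the Peierls instability of one-dimensional metals [17]. Section 3.4 uses a Poincaré inequality for a reversible Markov chain, in the spirit of [9]. Section 3.5 adapts the method of positive definite minorants [8] to spectral projections. Its conclusion parallels the asymptotic optimality of random lattices for Gaussian energy in high dimension [7].

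## 3 Worst-case numerical rank of a Gaussian kernel matrix

This section contains the proof of the main theorem. A dataset is a finite list of points, with repetitions allowed. The eigenvalues of a positive semidefinite matrix are denoted by $\sigma_0\ge\sigma_1\ge\cdots$, and the list is continued by zeros.

**Definition 3.1.** Let $0<\delta<1$. The *numerical rank* is $R_\delta(G)\triangleq\#\{j:\sigma_j\ge\delta\sigma_0\}$. For a bounded set $Y\subset\mathbb R^d$, let $\mathcal R_\delta(Y,\epsilon)$ be the supremum of $R_\delta(G_\epsilon)$ over all datasets in $Y$. The *upper and lower rank densities* are

$$\rho_d^+(\delta)\triangleq\limsup_{\epsilon\to0}\epsilon^{d/2}\mathcal R_\delta([0,1]^d,\epsilon),\qquad\rho_d^-(\delta)\triangleq\liminf_{\epsilon\to0}\epsilon^{d/2}\mathcal R_\delta([0,1]^d,\epsilon).$$

**Theorem 3.2.**

(a) *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that for all $l,\epsilon>0$,*

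$$\left\lfloor\rho(\delta)\frac l{\sqrt\epsilon}\right\rfloor+1\le\mathcal R_\delta([0,l],\epsilon)\le\rho(\delta)\frac l{\sqrt\epsilon}+C_\delta\sqrt{\ln\left(2+\frac l{\sqrt\epsilon}\right)}.$$

*Hence $\rho_1^\pm(\delta)=\rho(\delta)$. As $\delta\to0$, we have $\rho(\delta)=\frac2\pi\sqrt{L+\ln2+O(\delta^4)}$.*

(b) *Let $d\ge2$ and $\kappa>0$. There is $\delta_0(d,\kappa)>0$ such that for $\delta<\delta_0$, every $\epsilon>0$ and every box $B$ with sides $l_1,\dots,l_d$,*

$$\mathcal R_\delta(B,\epsilon)\le\frac{\omega_d}{\pi^d}(L+\kappa)^{d/2}\prod_{i=1}^d\left(\frac{l_i}{\sqrt\epsilon}+\sqrt{2L}\right).\tag{3.1}$$

*Moreover, $\rho_d^\pm(\delta)=\omega_d\pi^{-d}(L+o(1))^{d/2}$ as $\delta\to0$.*

(c) *For every $d$, $\ \lim_{\delta\to1}\left(\ln\frac1{1-\delta}\right)^{d/2}\rho_d^\pm(\delta)=2^d\Delta_d/\omega_d$.*

(d) *For every $\delta\in(0,1)$, $\ \lim_{d\to\infty}\pi^{d/2}\rho_d^\pm(\delta)=\delta^{-1}-1$.*

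In the proofs we divide all lengths by $\sqrt\epsilon$, so that $\epsilon=1$. We write

$$g(x)\triangleq e^{-|x|^2},\qquad\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx=\pi^{d/2}e^{-|\xi|^2/4}.$$

For a function $F$, we denote the matrix $(F(x_i-x_j))$ by $F[X]$, and we set $G\triangleq g[X]$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

We use two standard facts about nonnegative matrices. If $|M_{ij}|\le K_{ij}$ for all $i,j$, then $\|M\|\le\|K\|$. If, in addition, $K$ is symmetric, then $\|K\|$ is its largest eigenvalue.

### 3.1 Samples on $\mathbb S^1$

On a circle of length $P$ we use the periodized Gaussian $g^P(x)\triangleq\sum_{k\in\mathbb Z}g(x+kP)$, which is positive definite. For this kernel the extremal problem has an exact solution. We begin with the properties of $\Theta$. They follow from Jacobi's triple product

$$\sum_{j\in\mathbb Z}p^{j^2}z^j=\prod_{j\ge1}(1-p^{2j})(1+p^{2j-1}z)(1+p^{2j-1}z^{-1}),\qquad0<p<1.\tag{3.2}$$

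For $h>0$, put $q\triangleq e^{-\pi^2/(4h^2)}$ and

$$S_e(t)\triangleq\sum_{j\in2\mathbb Z}q^{j^2}e^{jt},\qquad S_o(t)\triangleq\sum_{j\in2\mathbb Z+1}q^{j^2}e^{jt}.$$

**Lemma 3.3.**

1. *The function $\theta\mapsto\sum_jg(jh)e^{ij\theta}$ is positive, with its maximum at $0$ and its minimum at $\pi$. The ratio of the minimum to the maximum is $\Theta(h)$.*
2. *$\Theta$ is a smooth bijection of $(0,\infty)$ onto $(0,1)$, and $\Theta'>0$.*
3. *$\Theta(h)=S_o(0)/S_e(0)$.*
4. *$\frac2\pi\sqrt L<\rho(\delta)\le\frac2\pi\sqrt{L+\ln2}$ for all $\delta$, and $\rho(\delta)=\frac2\pi\sqrt{L+\ln2+O(\delta^4)}$ as $\delta\to0$.*

*Proof.* Eq. 3.2 with $p=e^{-h^2}$ and $z=e^{i\theta}$ gives item 1. It also gives $\Theta(h)=\prod_{j\ge1}\tanh^2((2j-1)h^2/2)$, which implies item 2. Item 3 is Poisson summation.

We have

$$S_o(0)=q\sum_{j\in\mathbb Z}q^{4j^2}\cosh(4j\ln q)>qS_e(0),\qquad S_o(0)=2q\sum_{j\ge0}q^{4j^2+4j}\le2qS_e(0).$$

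Hence $\delta=\Theta(h)$ satisfies $q<\delta\le2q$, and $\delta=2q(1+O(q^4))$ as $q\to0$. Since $\rho(\delta)=1/h=\frac2\pi\sqrt{\ln(1/q)}$, item 4 follows. □

**Lemma 3.4** (Carneiro, Littmann and Vaaler [6]). *Let $h>0$ and $\nu=\pi/h$. There are real, even, continuous, integrable functions $g_-\le g\le g_+$ on $\mathbb R$ whose Fourier transforms vanish for $|\xi|\ge\nu$ and satisfy*

$$\hat g_\pm(\xi)=\sum_{k\in\mathbb Z}(\pm1)^k(k+1)\,\hat g(\xi+k\nu),\qquad0\le\xi\le\nu.\tag{3.3}$$

In the notation of [6], $g_-(x)=L_\lambda(x/2h)$ and $g_+(x)=M_\lambda(x/2h)$ with $\lambda=4h^2/\pi$. The inequalities are Eq. (1.4) there, and Eq. 3.3 is their Theorem 4 after Poisson summation of the theta series. The transforms are continuous and piecewise smooth, so $g_\pm(x)=O(x^{-2})$.

The next lemma turns this pair of one-sided approximations into an approximation with relative error $\Theta(h)$.

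**Lemma 3.5.** *Let $\delta=\Theta(h)$, and define*

$$\phi\triangleq\frac{(1+\delta)g_-+(1-\delta)g_+}2,\qquad\psi\triangleq\frac{(1+\delta)g_--(1-\delta)g_+}2.$$

*Then $|g-\phi|\le\delta g-\psi$ and $\hat\psi\ge0$ on $\mathbb R$.*

*Proof.* The first assertion follows from the identities

$$(\delta g-\psi)+(g-\phi)=(1+\delta)(g-g_-),\qquad(\delta g-\psi)-(g-\phi)=(1-\delta)(g_+-g).$$

For the second assertion it suffices to consider $\xi=(1-s)\nu$ with $0\le s\le1$. Put $t=2s\ln(1/q)$, so that $\hat g((j-s)\nu)=\sqrt\pi\,q^{s^2}q^{j^2}e^{jt}$. Substituting $j=k+1$ in Eq. 3.3 gives

$$\hat\psi(\xi)=\delta\sum_{j\text{ odd}}j\,\hat g((j-s)\nu)-\sum_{j\text{ even}}j\,\hat g((j-s)\nu)=-\sqrt\pi\,q^{s^2}\,(S_e-\delta S_o)'(t).\tag{3.4}$$

We show that $S_e-\delta S_o$ is a positive multiple of a square. By Eq. 3.2,

$$\vartheta(t)\triangleq\sum_{a\in\mathbb Z}(-1)^aq^{2a^2}e^{at}=\prod_{j\ge1}(1-q^{4j})\left(1-2q^{4j-2}\cosh t+q^{8j-4}\right).\tag{3.5}$$

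The map $(a,b)\mapsto(a+b,a-b)$ is a bijection of $\mathbb Z^2$ onto the pairs of equal parity, and $2a^2+2b^2=(a+b)^2+(a-b)^2$. Together with Lemma 3.3, this gives

$$\vartheta(t)^2=S_e(0)S_e(t)-S_o(0)S_o(t)=S_e(0)\,(S_e-\delta S_o)(t).$$

For $1\le e^t\le q^{-2}$, every factor in Eq. 3.5 is nonnegative and nonincreasing in $t$. Therefore $\vartheta^2$ is nonincreasing in this range, and Eq. 3.4 shows that $\hat\psi(\xi)\ge0$. □

**Proposition 3.6.** *Let $P>0$ and let $m\ge1$ be an integer. Every dataset $X$ on the circle of length $P$ satisfies*

$$\frac{\sigma_{2m-1}(g^P[X])}{\sigma_0(g^P[X])}\le\Theta\!\left(\frac P{2m}\right).$$

*Equality holds for $2m$ equidistant points.*

*Proof.* Apply Lemma 3.5 with $h=P/(2m)$, and let $\phi^P,\psi^P$ be the $P$-periodizations of $\phi,\psi$. Their Fourier coefficients are $P^{-1}\hat\phi(j\nu/m)$ and $P^{-1}\hat\psi(j\nu/m)$, $j\in\mathbb Z$. Hence $\phi^P[X]$ has rank at most $2m-1$, and $\psi^P[X]$ is positive semidefinite.

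Let $K=\delta g^P[X]-\psi^P[X]$. By Lemma 3.5, each entry of $K$ is at least the absolute value of the corresponding entry of $g^P[X]-\phi^P[X]$. Consequently,

$$\sigma_{2m-1}(g^P[X])\le\left\|g^P[X]-\phi^P[X]\right\|\le\|K\|=\lambda_{\max}(K)\le\delta\,\sigma_0(g^P[X]).$$

For $2m$ equidistant points the matrix is circulant, with eigenvalues $\sum_jg(jh)e^{ij\pi k/m}$, $0\le k<2m$. By Lemma 3.3, the ratio of the smallest to the largest is $\Theta(h)$. □

### 3.2 Samples on $\mathbb R$

We now place an interval inside a slightly longer circle. The resulting error has to be small relative to $\sigma_0(G)$, whatever the number of points. We estimate it in a form that also serves in $\mathbb R^d$.

**Lemma 3.7.** *Let $X\subset\prod_i[0,l_i]$, $w>0$ and $P_i=l_i+w$. For $k\in\mathbb Z^d$ write $Pk=(P_1k_1,\dots,P_dk_d)$. For $\tau\in\mathbb R^d$ define*

$$G^\tau_{ij}\triangleq\sum_{k\in\mathbb Z^d}e^{-i\tau\cdot Pk}g(x_i-x_j+Pk).$$

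*Then $\|G^\tau-G\|\le\alpha\,\sigma_0(G)$, where $\alpha=\alpha(w)\triangleq\sum_{k\ne0}e^{-w^2|k|^2}$.*

*Proof.* Fix $k\ne0$ and let $v=(l_1k_1,\dots,l_dk_d)$. For $x,y\in X$, every term of the inner product $(x-y+v)\cdot k$ is nonnegative. Since $Pk=v+wk$, we get

$$g(x-y+Pk)\le e^{-w^2|k|^2}g(x-y+v).$$

The matrix $(g(x_i-x_j+v))$ is an off-diagonal block of the kernel matrix of the list $(X+v,X)$. That matrix is positive semidefinite, and both of its diagonal blocks equal $G$. Hence the off-diagonal block has norm at most $\sigma_0(G)$. Summing over $k$ completes the proof. □

**Proposition 3.8.** *Let $X\subset[0,l]$, $w\ge1$ and $5e^{-w^2}<\delta<1$. Then*

$$R_\delta(G)\le(l+w)\,\rho\!\left(\delta-5e^{-w^2}\right)+1.$$

*Proof.* Put $\delta_1=\delta-5e^{-w^2}$ and $P=l+w$. Let $m$ be the smallest integer with $2m>P\rho(\delta_1)$, so that $\Theta(P/2m)<\delta_1$. For $d=1$ and $w\ge1$ we have $2\alpha\le5e^{-w^2}$. Proposition 3.6, Lemma 3.7 with $\tau=0$, and Weyl's inequality give

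$$\sigma_{2m-1}(G)<\big(\delta_1(1+\alpha)+\alpha\big)\sigma_0(G)\le\delta\,\sigma_0(G).$$

Thus $R_\delta(G)\le2m-1\le P\rho(\delta_1)+1$. □

*Proof of Theorem 3.2(a).* Apply Proposition 3.8 with $5e^{-w^2}=\delta/(2+l)$. By Lemma 3.3, $\rho$ is Lipschitz on $[\delta/2,\delta]$. Hence

$$R_\delta(G)\le(l+w)\left(\rho(\delta)+O_\delta\!\left(\tfrac1{2+l}\right)\right)+1=l\rho(\delta)+O_\delta\!\left(\sqrt{\ln(2+l)}\right).$$

For the lower bound, take $h=1/\rho(\delta)$ and $X=h\mathbb Z\cap[0,l]$. Then $G$ is a Toeplitz matrix, and its eigenvalues lie between the minimum and the maximum of $\sum_jg(jh)e^{ij\theta}$. The ratio of these two values is $\delta$. Therefore all $\lfloor l\rho(\delta)\rfloor+1$ eigenvalues are counted. The expansion of $\rho$ was proved in Lemma 3.3. □

The same constant governs curves in any ambient dimension.

**Corollary 3.9.** *If $Y\subset\mathbb R^d$ is an embedded $C^1$ arc of length $l$, then $\sqrt\epsilon\,\mathcal R_\delta(Y,\epsilon)\to l\rho(\delta)$ as $\epsilon\to0$.*

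*Proof.* Let $\gamma$ parametrize $Y$ by arc length. The quotient $|\gamma(s)-\gamma(t)|/|s-t|$ lies in $[c,1]$ for some $c>0$, and it tends to $1$ uniformly as $s-t\to0$. Considering bounded and large values of $|s-t|/\sqrt\epsilon$ separately, we get, uniformly in $s,t$,

$$0\le e^{-|\gamma(s)-\gamma(t)|^2/\epsilon}-e^{-(s-t)^2/\epsilon}\le o(1)\,e^{-c^2(s-t)^2/(2\epsilon)}.$$

The Fourier transform of $e^{-c^2x^2/2}$ is at most $(\sqrt2/c)\hat g$. Hence the kernel matrices of $\{\gamma(s_i)\}$ and $\{s_i\}$ differ by $o(1)$ times the norm of the latter, uniformly over datasets. The claim follows from Weyl's inequality, Theorem 3.2(a) and the continuity of $\rho$. □

### 3.3 Samples on $\mathbb R^d$

Our next goal is Theorem 3.2(b). We first express the numerical rank through a quadratic form on a torus.

Keep the notation of Lemma 3.7, and assume that $\alpha<\delta$. Let $\mathbb T=\prod_i[0,P_i)$, let $V$ be its volume, and let $\Gamma=\prod_i(2\pi/P_i)\mathbb Z$ and $\Gamma_\tau=\tau+\Gamma$. We choose $\tau$ uniformly at random in a fundamental cell of $\Gamma$. Then, for $F\ge0$,

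$$\mathbb E\sum_{\xi\in\Gamma_\tau}F(\xi)=\frac V{(2\pi)^d}\int_{\mathbb R^d}F(\xi)\,d\xi.\tag{3.6}$$

Write $e_\xi(x)=e^{i\xi\cdot x}$. For $f=\sum_{\xi\in\Gamma_\tau}c_\xi e_\xi$, put

$$\|f\|^2\triangleq\sum|c_\xi|^2=\frac1V\int_{\mathbb T}|f|^2,\qquad Q(f)\triangleq\sum e^{|\xi|^2/4}|c_\xi|^2.$$

Let $\mathcal H_\tau$ be the Hilbert space of such functions with squared norm $Q$. Let $\mu$ be the measure that gives each data point the mass $\pi^{d/2}/\big(V(1+\alpha)\sigma_0(G)\big)$. It does not depend on $\tau$. We write $\|f\|_\mu^2=\int|f|^2d\mu$, and similarly for other measures.

**Lemma 3.10.** *We have $\|f\|_\mu^2\le Q(f)$ on every $\mathcal H_\tau$, and $\mu(\mathbb T)\le1$. Let $\delta'=(\delta-\alpha)/(1+\alpha)$. If $\|f\|_\mu^2<\delta'Q(f)$ for all $f\neq0$ in a subspace of $\mathcal H_\tau$ of codimension at most $r$, then $R_\delta(G)\le r$.*

*Proof.* By Poisson summation, $G^\tau_{ij}=V^{-1}\sum_{\xi\in\Gamma_\tau}\hat g(\xi)e_\xi(x_i-x_j)$. Hence the form $\|f\|_\mu^2$ on $\mathcal H_\tau$ has the same nonzero eigenvalues as $G^\tau/((1+\alpha)\sigma_0(G))$. By Lemma 3.7, they are all at most $1$, and at least $R_\delta(G)$ of them are at least $\delta'$. The min-max principle gives the last assertion. Taking $\tau=0$ and $f=1$ gives $\mu(\mathbb T)\le1$. □

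**Proposition 3.11.** *For all $d\ge1$ and $\delta\in(0,1)$,*

$$\frac{\omega_d}{\pi^d}L^{d/2}\le\rho_d^-(\delta)\le\rho_d^+(\delta)\le\frac{\omega_d}{\pi^d}\int_0^\infty(L+t)^{d/2}e^{-t}dt.$$

*Proof.* For the upper bound, set $c_\xi=0$ whenever $e^{-|\xi|^2/4}\ge\delta'$. On the remaining frequencies, the trace of $\|f\|_\mu^2$ relative to $Q$ is at most the sum of $e^{-|\xi|^2/4}$ over them. The number of eigenvalues that are at least $\delta'$ is at most this trace divided by $\delta'$. Lemma 3.10 therefore gives

$$R_\delta(G)\le\sum_{\xi\in\Gamma_\tau}\min\left\{1,e^{-|\xi|^2/4}/\delta'\right\}.$$

By Eq. 3.6, the expectation of the right side is $V\omega_d\pi^{-d}\int_0^\infty(\ln(1/\delta')+t)^{d/2}e^{-t}dt$. Let the sides of the box tend to infinity, and then let $w\to\infty$.

For the lower bound, take $X=h\mathbb Z^d\cap[0,l]^d$. Then $G$ is a multilevel Toeplitz matrix with symbol $a(\xi)=h^{-d}\sum_k\hat g(\xi+2\pi k/h)$ on $[-\pi/h,\pi/h]^d$, and $\sigma_0(G)\le a(0)$. By Szegő's theorem [18], the empirical distribution of the eigenvalues converges weakly to the distribution of $a$ as $l\to\infty$. Hence

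$$\rho_d^-(\delta)\ge(2\pi)^{-d}\left|\{\xi\in[-\pi/h,\pi/h]^d:a(\xi)>\delta a(0)\}\right|.$$

As $h\to0$, $a(\xi)/a(0)\to e^{-|\xi|^2/4}$ for each $\xi$, and Fatou's lemma gives the claim. □

As $\delta\to0$, the upper bound in Proposition 3.11 is $\omega_d\pi^{-d}(L+1+o(1))^{d/2}$. Theorem 3.2(a) shows that for $d=1$ the correct shift is $\ln2$. To show that it is $0$ for $d\ge2$, we analyze the frequencies near the sphere of radius $\Omega\triangleq2\sqrt L$.

For the rest of this section, let $d\ge2$ and $w=\sqrt{2L}$. Then $\alpha=O(\delta^2)$, so $\delta'/\delta\to1$ as $L\to\infty$. Fix a small $\eta>0$, put $b=6\ln(1/\eta)$, and define

$$S\triangleq\left\{\xi\in\mathbb R^d:L+16\eta<|\xi|^2/4\le L+b\right\},\qquad D\triangleq VL^{d/2-1}.$$

Constants $C$ depend only on $d$, and constants $C_\eta$ depend only on $d$ and $\eta$. The symbol $o(\cdot)$ refers to $L\to\infty$ with $d,\eta$ fixed, and it is uniform over boxes and datasets. We take $L\ge\max\{b,2\}$. Then $\Omega<|\xi|\le2\Omega$ on $S$, and $V|S|\le C_\eta D$. Let $\mathcal S_\tau$ be the span of $\{e_\xi:\xi\in S\cap\Gamma_\tau\}$, with the norm $\|\cdot\|$.

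Divide $\mathbb T$ into $N\le V\Omega^d$ congruent cells whose sides lie in $[1/\Omega,2/\Omega]$. We split $\mu$ into a part of moderate density and a part that occupies few cells.

**Lemma 3.12.** *There are $A\in[1,L^{1/8}]$ and a decomposition $\mu=\mu_1+\mu_2$ into positive measures, independent of $\tau$, with the following properties.*

1. *$\mu_2$ is carried by at most $8N/(A\ln L)$ cells.*
2. *$\|f\|_{\mu_1}^2\le CA\|f\|^2$ for every $f\in\mathcal H_\tau$ whose frequencies satisfy $|\xi|\le4\Omega$.*
3. *$\sum_{k\in\Gamma,\,|k|\le4\Omega}|\hat\mu_1(k)|^2\le CA$, where $\hat\mu_1(k)=\int e_{-k}\,d\mu_1$.*

*Proof.* Let $v(A)$ be the fraction of cells whose mass exceeds $A/N$. Then $\int_0^\infty v(A)\,dA=\mu(\mathbb T)\le1$. Since $\int_1^{L^{1/8}}8/(A\ln L)\,dA=1$, some $A\in[1,L^{1/8}]$ satisfies $v(A)\le8/(A\ln L)$. Let $\mu_2$ be the restriction of $\mu$ to the cells of mass greater than $A/N$. This gives item 1.

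On each cell $K$, the one-dimensional Sobolev inequality, applied in each coordinate, gives

$$\sup_K|f|^2\le C\sum_{\beta\in\{0,1\}^d}\Omega^{-2(\beta_1+\dots+\beta_d)}\frac1{|K|}\int_K|\partial^\beta f|^2.$$

By Parseval's identity, $\sum_K\sup_K|f|^2\le CN\|f\|^2$. Since $\mu_1(K)\le A/N$, item 2 follows.

Finally, $|\int f\,d\mu_1|^2\le\|f\|^2_{\mu_1}\le CA\|f\|^2$. Item 3 follows by duality, with $\tau=0$. □

The next lemma is the step that fails for $d=1$. It uses that a thin spherical shell has little overlap with its translates.

**Lemma 3.13.** *There is a Hermitian operator $H$ on $\mathcal S_\tau$ such that $\mathbb E\|H\|_F^2=o(D)$ and*

$$\|u\|_{\mu_1}^2\le e^\eta\|u\|^2+\langle Hu,u\rangle,\qquad u\in\mathcal S_\tau.$$

*Proof.* Put $r=2\sqrt{\eta/d}$. Let $f$ be the sum of $e_k$ over $k\in\Gamma\cap[-r,r]^d$, normalized so that $\|f\|=1$. Then $f$ is even, and all its translates satisfy $Q\le e^\eta$. The Fejér kernel $|f|^2$ has Fourier coefficients $a_k=\prod_i(1-|k_i|/r_i)_+$ with some $r_i\ge r$. Therefore

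$$(1-a_k)^2\le\min\{1,d|k|/r\}^2\le(d|k|/r)^{1/2}.\tag{3.7}$$

By Lemma 3.10, the function $\int|f(x-y)|^2d\mu_1(y)$ is bounded by $e^\eta$. Its Fourier coefficients are $a_k\hat\mu_1(k)$. Hence the Toeplitz matrix $(a_{\xi-\xi'}\hat\mu_1(\xi-\xi'))$ has norm at most $e^\eta$. The form $\|u\|^2_{\mu_1}$ has the matrix $(\hat\mu_1(\xi-\xi'))$, so the required inequality holds with

$$H_{\xi\xi'}=(1-a_{\xi-\xi'})\,\hat\mu_1(\xi-\xi').$$

By Eq. 3.6,

$$\mathbb E\|H\|_F^2=\frac V{(2\pi)^d}\sum_{k\in\Gamma,\ 0<|k|\le4\Omega}(1-a_k)^2\,|\hat\mu_1(k)|^2\,|S\cap(S-k)|.\tag{3.8}$$

If $\xi$ and $\xi+k$ both lie in $S$, then $\big|2\xi\cdot k+|k|^2\big|\le4b$. For fixed $|\xi|$, this confines the cosine of the angle between $\xi$ and $k$ to an interval of length at most $4b/(|k|\Omega)$. For $d\ge2$, the unit vectors whose first coordinate lies in an interval $I$ have normalized measure at most $C|I|^{1/2}$. Thus

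$$|S\cap(S-k)|\le C_\eta|S|\,(|k|\Omega)^{-1/2}.$$

Substituting this, Eq. 3.7 and Lemma 3.12(3) in Eq. 3.8 gives $\mathbb E\|H\|_F^2\le C_\eta DA\Omega^{-1/2}\le C_\eta DL^{-1/8}$. □

The Fourier coefficients of $\mu_2$ obey no comparable bound. Instead, we show that on the support of $\mu_2$ a typical wave $e_\xi$ can almost be cancelled by a small combination of lower frequencies. For $\xi\in\mathbb R^d$, define

$$s(\xi)\triangleq\min\left\{\|p\|^2+A^{-1}\|1+p\|_{\mu_2}^2\ :\ p\in\operatorname{span}\{e_k:k\in\Gamma,\ |\xi+k|<|\xi|\}\right\},$$

and let $p_\xi$ be the minimizer. The choice $p=0$ shows that $0\le s\le1$.

**Lemma 3.14.** $\ \mathbb E\sum_{\xi\in S\cap\Gamma_\tau}A\,s(\xi)=o(D)$.

*Proof.* The condition $|\xi+k|<|\xi|$ means that $|k|^2<-2\xi\cdot k$, and it persists when $\xi$ is multiplied by $t\ge1$. Hence $s$ is nonincreasing along rays. Its mean over $S$ is therefore at most its mean $\bar s$ over the ball $|\xi|<\Omega$. By Eq. 3.6, it suffices to prove that $A\bar s=o(1)$.

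Let $n_\tau$ be the number of points of $\Gamma_\tau$ in this ball. Let $z(x)\in\mathbb C^{n_\tau}$ be the vector of the corresponding values $e_\xi(x)$, and put $W=\int z(x)z(x)^*d\mu_2(x)$. Then $\operatorname{tr}W\le n_\tau$, and $I+W/A$ is the Gram matrix of these exponentials for the form $\|\cdot\|^2+A^{-1}\|\cdot\|_{\mu_2}^2$.

For almost every $\tau$, the points of $\Gamma_\tau$ have distinct lengths. Order them by length. In the above form, the squared distance of $e_\xi$ from the span of its predecessors is $1+s(\xi)$. Hence

$$\ln\det(I+W/A)=\sum_{\xi\in\Gamma_\tau,\ |\xi|<\Omega}\ln(1+s(\xi))\ge\frac12\sum_{\xi\in\Gamma_\tau,\ |\xi|<\Omega}s(\xi).\tag{3.9}$$

Divide each cell that carries $\mu_2$ into $J^d$ congruent pieces. Let $\Pi$ be the orthogonal projection onto the span of the vectors $z(x')$, where $x'$ runs over the centers of the pieces. Its rank is at most $8NJ^d/(A\ln L)$. If $x$ lies in the piece with center $x'$, then $|z(x)-z(x')|^2\le dn_\tau/J^2$. Therefore $\operatorname{tr}((I-\Pi)W)\le dn_\tau/J^2$.

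By Fischer's inequality, $\det(I+W/A)$ is at most the product of the determinants of its compressions to the range and to the kernel of $\Pi$. On the range we use $\ln(1+y)\le\sqrt y$ and the Cauchy–Schwarz inequality. On the kernel we use $\ln(1+y)\le y$. This gives

$$\ln\det(I+W/A)\le\frac1A\left(\sqrt{\frac{8NJ^dn_\tau}{\ln L}}+\frac{dn_\tau}{J^2}\right).$$

Take expectations here and in Eq. 3.9. Since $N\le C\,\mathbb En_\tau$, Jensen's inequality yields

$$A\bar s\le C\left(\sqrt{J^d/\ln L}+J^{-2}\right).$$

The choice $J=\lceil(\ln L)^{1/(2d)}\rceil$ completes the proof. □

*Proof of Theorem 3.2(b).* Define a linear map $U$ on $\mathcal S_\tau$ by $Ue_\xi=e_\xi p_\xi$. All frequencies of $Ue_\xi$ are strictly shorter than $\xi$. By triangularity, every $f\in\mathcal H_\tau$ has a unique representation

$$f=f_0+(u+Uu)+f_\infty,$$

where $u\in\mathcal S_\tau$, the frequencies of $f_0$ satisfy $|\xi|^2/4\le L+16\eta$, and those of $f_\infty$ satisfy $|\xi|^2/4>L+b$.

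Consider the nonnegative form

$$Z(u)\triangleq\|Uu\|^2+\|Uu\|_{\mu_1}^2+\|u+Uu\|_{\mu_2}^2$$

on $\mathcal S_\tau$. By Lemma 3.12(2), $Z(e_\xi)\le CAs(\xi)$. Lemma 3.14 then gives $\mathbb E\operatorname{tr}Z=o(D)$.

We impose three groups of linear conditions on $f$.

1. We require $f_0=0$. The expected number of conditions is $V\omega_d\pi^{-d}(L+16\eta)^{d/2}$.
2. We require $u$ to be orthogonal to the eigenvectors of $H$ with eigenvalue above $\eta$, and to those of $Z$ with eigenvalue above $\eta^2$. The number of conditions is at most $\eta^{-2}(\|H\|_F^2+\operatorname{tr}Z)$, whose expectation is $o(D)$.
3. On the frequencies with $|\xi|^2/4>L+b$, we diagonalize $\|\cdot\|_\mu^2$ relative to $Q$. We require $f_\infty$ to be $Q$-orthogonal to the eigenvectors with eigenvalue above $\eta^2\delta$. By the trace estimate in Proposition 3.11, the expected number of conditions is at most
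$$C\eta^{-2}V\int_b^\infty e^{-t}(L+t)^{d/2-1}dt\le C\eta^{-2}e^{-b/2}D=C\eta D.$$

Suppose that $f$ satisfies all these conditions. Lemma 3.13 gives $\|u\|_{\mu_1}\le(1+2\eta)\|u\|$, and $Z(u)\le\eta^2\|u\|^2$. Hence

$$\|u+Uu\|_\mu\le\|u\|_{\mu_1}+\|Uu\|_{\mu_1}+\|u+Uu\|_{\mu_2}\le(1+4\eta)\|u\|.$$

The part of $f$ with frequencies in $S$ has norm at least $\|u\|-\|Uu\|\ge(1-\eta)\|u\|$. Therefore $\delta Q(f)\ge e^{16\eta}(1-\eta)^2\|u\|^2$. In addition, $\|f_\infty\|_\mu^2\le\eta^2\delta Q(f)$. Altogether,

$$\|f\|_\mu\le\left(\frac{1+4\eta}{1-\eta}e^{-8\eta}+\eta\right)\sqrt{\delta Q(f)}.$$

The factor in parentheses is $1-2\eta+O(\eta^2)$, which is at most $1-\eta$ for small $\eta$. For large $L$ we have $(1-\eta)^2\delta<\delta'$. By Lemma 3.10, $R_\delta(G)$ is at most the number of conditions, for every $\tau$. Taking expectations, we get for large $L$

$$R_\delta(G)\le V\frac{\omega_d}{\pi^d}(L+16\eta)^{d/2}+C\eta D+o(D)\le V\frac{\omega_d}{\pi^d}(L+C'\eta)^{d/2},$$

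where $C'$ depends only on $d$. Choosing $\eta\le\kappa/C'$ proves Eq. 3.1. Together with the lower bound in Proposition 3.11, this gives the expansion of $\rho_d^\pm$. □

### 3.4 From bounding box to sphere packing

In this section $\delta$ is close to $1$, and we show that the worst-case rank is essentially a packing number. Let $\mathcal P(Y,r)$ be the largest size of a subset of $Y$ whose mutual distances are at least $r$.

**Proposition 3.15.** *Let $1-\delta=e^{-t^2}$, where $t$ exceeds a constant that depends only on $d$. Then every bounded set $Y\subset\mathbb R^d$ satisfies*

$$\mathcal P\big(Y,(t+1)\sqrt\epsilon\big)\le\mathcal R_\delta(Y,\epsilon)\le\mathcal P\big(Y,(t-3)\sqrt\epsilon\big).$$

*Proof.* Let $\epsilon=1$. If $X$ is $(t+1)$-separated, then the off-diagonal row sums of $G$ are at most $\sum_{j\ge1}(2j+3)^de^{-j^2(t+1)^2}$. For large $t$ this is at most $(1-\delta)/2$. Gershgorin's theorem then gives $R_\delta(G)=|X|$, which proves the lower bound.

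Now let $X\subset Y$ be arbitrary, and let $\beta$ be a positive vector with $G\beta=\sigma_0\beta$. For a real vector $c$, write $c_i=\beta_iu_i$. Then

$$\mathcal E(c)\triangleq\sigma_0|c|^2-c^TGc=\frac12\sum_{i,j}G_{ij}\beta_i\beta_j(u_i-u_j)^2.$$

Tile $\mathbb R^d$ by cubes of diameter $1$. For each cube $K$ that contains data, choose a data point $y_K\in K$, and put $\beta(K)=\sum_{x_i\in K}\beta_i$. Go through these cubes in order of decreasing $\beta(K)$. Select a cube if its point is at distance at least $t-3$ from the points of all previously selected cubes. At most $\mathcal P(Y,t-3)$ cubes are selected. Each occupied cube $K$ has a selected cube $K^*$ with $|y_K-y_{K^*}|<t-3$ and $\beta(K^*)\ge\beta(K)$.

Suppose that $R_\delta(G)>\mathcal P(Y,t-3)$. Then there is a unit vector $c$ with $c^TGc\ge\delta\sigma_0$ whose entries sum to zero on every selected cube. The zero sums and the Cauchy–Schwarz inequality give

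$$\sum_{x_i\in K,\ x_j\in K^*}\beta_i\beta_j(u_i-u_j)^2\ge\beta(K^*)\sum_{x_i\in K}\beta_iu_i^2\ge\Big(\sum_{x_i\in K}|c_i|\Big)^2.$$

Every pair on the left has $G_{ij}\ge e^{-(t-1)^2}$. The matrix $(e^{-\operatorname{dist}(K,K')^2})$ has row sums bounded in terms of $d$. Summing over $K$, we obtain

$$\delta\sigma_0\le c^TGc\le C\sum_K\Big(\sum_{x_i\in K}|c_i|\Big)^2\le2Ce^{(t-1)^2}\mathcal E(c)\le2Ce^{(t-1)^2-t^2}\sigma_0.$$

This is impossible for large $t$. □

By the definition of the packing density, $r^d\,\mathcal P([0,1]^d,r)\to2^d\Delta_d/\omega_d$ as $r\to0$. Proposition 3.15 therefore gives

$$\frac{2^d\Delta_d}{\omega_d(t+1)^d}\le\rho_d^-(\delta)\le\rho_d^+(\delta)\le\frac{2^d\Delta_d}{\omega_d(t-3)^d},$$

which proves Theorem 3.2(c).

### 3.5 Samples in high dimension

It remains to prove Theorem 3.2(d). Write $g=\gamma*\gamma$, where $\gamma(x)=(4/\pi)^{d/4}e^{-2|x|^2}$. Let $\gamma_1$ equal $\gamma$ on $\{3d/16\le|x|^2\le d\}$ and vanish elsewhere, and put

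$$a_d\triangleq\int\gamma_1^2,\qquad b_d\triangleq\Big(\int\gamma_1\Big)^2.$$

The functions $\gamma^2$ and $\pi^{-d/4}\gamma$ are normal densities whose coordinates have variances $1/8$ and $1/4$, respectively. By the law of large numbers,

$$a_d\to0,\qquad\pi^{-d/2}b_d\to1\qquad(d\to\infty).\tag{3.10}$$

**Proposition 3.16.** *Let $V$ be the volume of the $\sqrt d$-neighborhood of a dataset $X\subset\mathbb R^d$. Then*

$$R_\delta(G)\le\left(\frac{1-\delta}\delta+\frac{a_d}{1-\delta}\right)\frac V{b_d}.$$

*Proof.* The matrix $F=(\gamma_1*\gamma_1)[X]$ is positive semidefinite, its diagonal entries equal $a_d$, and $F_{ij}\le G_{ij}$. For every real vector $\beta$, the Cauchy–Schwarz inequality gives

$$\beta^TF\beta=\int\Big(\sum_i\beta_i\gamma_1(x-x_i)\Big)^2dx\ge\frac{b_d}V\Big(\sum_i\beta_i\Big)^2.\tag{3.11}$$

The vector of ones yields $n\sigma_0\ge b_dn^2/V$, so $n\le\sigma_0V/b_d$.

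Let $R=R_\delta(G)$, and let $\Pi$ be the spectral projection of $G$ for the eigenvalues that are at least $\delta\sigma_0$. Take $\beta_i=\sqrt{\Pi_{ii}}$. Then $|\beta|^2=R$ and $|\Pi_{ij}|\le\beta_i\beta_j$. Since $G-\delta\sigma_0\Pi$ is positive semidefinite, $\beta_i^2\le1/(\delta\sigma_0)$. Hence $\sum_i\beta_i\ge R\sqrt{\delta\sigma_0}$.

The entries of $G-F$ are nonnegative, so

$$\beta^T(G-F)\beta\ge\operatorname{tr}\big(\Pi(G-F)\big)\ge\delta\sigma_0R-na_d.$$

Adding Eq. 3.11, we get

$$\sigma_0R\ge\beta^TG\beta\ge\frac{b_d}V\delta\sigma_0R^2+\delta\sigma_0R-\frac{a_d\sigma_0V}{b_d}.$$

With $y=Rb_d/V$, this reads $\delta y\le1-\delta+a_d/y$. If $y\le(1-\delta)/\delta$, there is nothing to prove. Otherwise $a_d/y\le a_d\delta/(1-\delta)$, and the claim follows. □

*Proof of Theorem 3.2(d).* For $X\subset[0,l]^d$ we have $V\le(l+2\sqrt d)^d$. Let $l\to\infty$ in Proposition 3.16. Eq. 3.10 then gives $\limsup_{d\to\infty}\pi^{d/2}\rho_d^+(\delta)\le\delta^{-1}-1$.

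For the lower bound, fix $0<y<\delta^{-1}-1$ and $\eta>0$ with $(1-\eta)/(1+y+\eta)\ge\delta$. Draw $n=\lfloor y\pi^{-d/2}l^d\rfloor$ independent uniform points in $[0,l]^d$. Given $x_i$, the sum $\sum_{j\ne i}G_{ij}$ has mean at most $y$ and variance at most $y2^{-d/2}$. Similarly, $\mathbb E\|G-I\|_F^2\le ny2^{-d/2}$.

Delete every point for which this sum exceeds $y+\eta$. By Chebyshev's inequality, the expected number of deleted points is at most $ny2^{-d/2}/\eta^2$. The remaining matrix has norm at most $1+y+\eta$, and at most $\|G-I\|_F^2/\eta^2$ of its eigenvalues lie below $1-\eta$. Hence some dataset has numerical rank at least $n(1-2y2^{-d/2}/\eta^2)$. Let $l\to\infty$, then $d\to\infty$, and finally $y\to\delta^{-1}-1$. □

## 4 Consequences for multiscale sampling

Step 4 of Algorithm 4 in [4] requires an estimate of the numerical rank at each scale. The following examples compare the constant used there with the optimal one.

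**Example 4.1.** For data on an interval or on an arc of length $l$, the worst-case rank at fine scales is asymptotic to $\rho(\delta)\,l/\sqrt\epsilon$. Solving Eq. 1.3 gives the following values.

| $\delta$ | constant in Eq. 1.2 | optimal constant $\rho(\delta)$ |
|---|---|---|
| 0.5 | 0.530 | 0.747 |
| 0.1 | 0.966 | 1.102 |
| 0.01 | 1.366 | 1.465 |

By Lemma 3.3, $\frac2\pi\sqrt{\ln(2/\delta)}$ is an upper bound for $\rho(\delta)$. For $\delta\le0.1$ the two agree to the displayed accuracy.

**Example 4.2.** Let $\delta=0.1$. The constant in Eq. 1.2 is about $0.966^d$. By Theorem 3.2(d), the optimal constant is $(9+o(1))\pi^{-d/2}$, where $\pi^{-1/2}\approx0.564$. Thus, at fine scales in high dimension, Eq. 1.2 overestimates the rank of every dataset by an exponential factor.

## Conclusions

We determined the optimal constant in the volume bound for the numerical rank of Gaussian kernel matrices at every precision in dimension one, and in the three limits $\delta\to0$, $\delta\to1$ and $d\to\infty$. The datasets that attain these values, exactly or asymptotically, are critically spaced grids, dense grids, densest packings and random samples, respectively.

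Three questions remain open.

1. Can the remainder in Theorem 3.2(a) be replaced by a constant that depends only on $\delta$?
2. Is $\rho_d^-(\delta)=\rho_d^+(\delta)$ for all $d\ge2$ and all $\delta$?
3. Can these densities be computed at intermediate precisions in some dimension $d\ge2$? By Theorem 3.2(c), a formula for all $\delta$ would determine the sphere packing density in that dimension.
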